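# A Square-Root Law for the Average Stalling of the Perturbed Shadow Vertex Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical average-case analysis of the simplex method excludes degenerate problems, and perturbation is the standard remedy. We determine what this remedy costs the shadow vertex algorithm in phase II. The restrictions $a_i^Tx\le 1$ are arbitrary, while the start vector and the objective are independent and rotation-symmetric.

For a vertex $x\in\mathbf R^n$ with $p$ tight restrictions let $\kappa=\|x\|\max\|a_i\|$, the maximum being taken over these restrictions. Under an infinitesimal random perturbation of the right side, a visit to $x$ takes on average
$$O\Big(\min\Big\{n^3\kappa\ln p,\ \sqrt{n^3\kappa\,p\ln p\,\ln(n\kappa)}\Big\}\Big)$$
pivot steps. The square root is optimal. No perturbation which is kept fixed during the run achieves a bound $\mathrm{poly}(p)\,\kappa^{\delta}$ with $\delta<1/2$, even if it is chosen with knowledge of the whole input. In particular, no such perturbation makes the average stalling polynomial in the size of the problem. The lexicographic perturbation, also in random order, can stall exponentially long on average even when $\kappa\le\sqrt n$.

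## Introduction

Our subject is the linear program
$$\begin{aligned}&\max\ v^Tx\\ &\text{s.t.}\quad a_1^Tx\le 1,\dots,a_m^Tx\le 1\\ &\text{where}\quad v,x,a_1,\dots,a_m\in\mathbf R^n,\quad m\ge n\ge 2,\end{aligned}\tag{0.1}$$
together with a start vector $u$. The shadow vertex algorithm follows the optimal vertices while the objective moves from $u$ to $v$.

Borgwardt [7] proved that the average number of pivot steps is polynomial when all input vectors are independent with a common rotation-symmetric distribution. In that model degeneracy has probability zero. Borgwardt and Joas [8] set out to extend the analysis to degenerate problems. They found that the algorithm can cycle, and they closed with the proposal to perturb the problem, leaving the method open.

A perturbation prevents cycles. But it splits a degenerate vertex into many vertices, among which the algorithm may *stall* for a long time. So the proposal depends on two questions. How many pivot steps does one degenerate vertex cost on average? Which perturbation makes this number smallest?

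We keep the rotation symmetry of $u$ and $v$ and let the $a_i$ be arbitrary. As in [8], phase I is regarded as done. The answers involve a number $\kappa$ attached to the vertex, which for a bounded feasible region is at most the ratio of its outer and inner radii about the origin.

1. A random perturbation, drawn without looking at the problem, costs $O(n^3\kappa\ln m)$ steps per visited vertex. It also costs at most $\sqrt\kappa$ times a polynomial in $m$ and $\ln\kappa$ (theorem 1).
2. The lexicographic perturbation of Charnes [10] can cost $2^{\Omega(n)}$ steps on average with $m=O(n)$ and $\kappa\le\sqrt n$ (theorem 2).
3. There are problems with a single vertex on which, with constant probability, *every* small perturbation that splits the vertex creates a path of superpolynomial length. This length is at least $\sqrt\kappa/m^{3/2}$ (theorem 3 and corollary 2).

Earlier bounds on degenerate pivots need information of a different kind. Brunsch and Röglin [9] and Dadush and Hähnle [11] assume that all bases, or all feasible bases, are well conditioned. The latter authors point out that perturbation may otherwise add many pivots. The short pivot sequences of [14], [5] and [15] are guided by an improving direction, an edge or a target vertex which has to be supplied. Kelner and Spielman [12] and Bach, Black, Huiberts and Kafer [2] perturb the right side by a positive amount. This changes the problem, and their bounds diverge as the amount tends to zero. Theorem 1 treats the limit, needs no guide, and allows bases arbitrarily close to singular.

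Several tools are borrowed. The exponential distribution of the objective is used in [11]. The combination of large multipliers with large slacks, and the square root it produces, come from Bach and Huiberts [3] and from [2]. Lemma 5 adapts an argument of Kitahara and Mizuno [13]. The system (4.1) is modelled on the deformed products of polygons of Amenta and Ziegler [1].

The closest relative of theorem 3 is the construction by Black and Xue [6] of programs all of whose coherent monotone paths are exponentially long. Lemma 7 is a statement of that type. Its additional content is a quantitative stability, which yields the exponent $1/2$ after dualization. Concentrating a random plane by a linear map is an idea of Welzl, see [4].

Part 1 describes the perturbed algorithm, and part 2 the stochastic model and the number $\kappa$. Part 3 proves the upper bound within one boundary polytope. The stalling examples follow in part 4.

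## 1. The Perturbed Shadow Vertex Algorithm

### 1.1 The Geometry

We assume that $a_1,\dots,a_m$ span $\mathbf R^n$, and we write $X$ for the feasible region. For an index set $J$ let $CC(J)$ be the convex cone generated by the $a_i$, $i\in J$. For a vertex $x$ of $X$ put
$$I(x):=\{i\mid a_i^Tx=1\},\qquad C_x:=CC(I(x)).$$
The convex hull of the $a_i$, $i\in I(x)$, is the **boundary polytope** of $x$. The cone $C_x$ over it consists of the objectives for which $x$ is optimal.

A **basis** is an $n$-element set $\Delta$ for which the $a_i$, $i\in\Delta$, are linearly independent. A vector $h\in\mathbf R^m$ is **generic** if no $n+1$ of the equations $a_i^Tz=h_i$ have a common solution. For generic $h$ and infinitesimal $\epsilon>0$ we replace the restrictions by
$$a_i^Tx\le 1+\epsilon h_i,\qquad i=1,\dots,m.\tag{1.1}$$
Let $x_\Delta$ solve $a_i^Tx=1$ and $z_\Delta$ solve $a_i^Tz=h_i$ for $i\in\Delta$. For a vertex $x$ put
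$$Z_x(h):=\{z\mid a_i^Tz\le h_i\ \text{ for all } i\in I(x)\}.$$
We call $\Delta$ **admissible at** $x$ if $\Delta\subset I(x)$ and $z_\Delta\in Z_x(h)$.

**Lemma 1:** *For small $\epsilon$ the feasible bases of (1.1) are exactly the admissible ones, and they are non-degenerate. The cones $CC(\Delta)$ of the bases admissible at $x$ triangulate $C_x$.*

*Proof.* At the basis $\Delta$, restriction $l\notin\Delta$ has slack $\Psi_l+\epsilon\Phi_l$, where $\Psi_l=1-a_l^Tx_\Delta$ and $\Phi_l=h_l-a_l^Tz_\Delta\ne0$. This gives the first claim. The polyhedron $Z_x(h)$ contains $-tx$ for large $t$, and it is pointed and simple. The cones in question are the normal cones of its vertices, and their union is $C_x$. $\square$

A **ridge at** $x$ is an $(n-1)$-element subset $R$ of a basis admissible at $x$. Every nonempty face of $Z_x(h)$ contains a vertex. Hence $n-1$ linearly independent vectors $a_i$, $i\in R\subset I(x)$, form a ridge iff their restrictions are all tight at some point of $Z_x(h)$. We say that an index set $J$ is **met** if $CC(J)$ intersects the segment $[u,v]$.

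In our model the following holds with probability one.
$$\begin{array}{l}\text{Neither $u$ nor $v$ lies in a proper subspace spanned by vectors $a_i$, and}\\ \text{$[u,v]$ intersects no such subspace of dimension at most $n-2$.}\end{array}\tag{1.2}$$
Started at the admissible basis which is optimal for $u$, the algorithm then runs through exactly the admissible bases that are met. Let $s_x$ be the number of those which belong to $x$. We call $x$ **visited** if $[u,v]$ intersects $C_x$. A visit consists of $s_x-1$ degenerate pivot steps. For unbounded $X$ we use these definitions also when $u$ has no optimum.

**Lemma 2:** *Assume (1.2), and let $r_x$ ridges at $x$ be met. Then $r_x/2\le s_x\le r_x+1$.*

*Proof.* The segment enters the interior of every admissible cone that it meets, and it intersects at most two facets of this cone. Every ridge belongs to an admissible basis, so $r_x\le 2s_x$. The $s_x-1$ passages between consecutive cones in $C_x$ take place in different ridges. $\square$

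### 1.2 Numerical Realization

No value of $\epsilon$ is needed. The tableau of [8] contains the coefficients $\gamma_{il}$ of $a_l$ in the current basis and the slacks $\Psi_l$. We append the row $(\Phi_l)$, which is updated like the slack row. The pivot row $i$ is chosen by the shadow vertex rule and is unique by (1.2). Among the columns with $\gamma_{il}<0$ we take the one for which
$$\big(\Psi_l/\gamma_{il},\ \Phi_l/\gamma_{il}\big)$$
is lexicographically largest. Thus $h$ only breaks ties, and the original problem is solved exactly.

## 2. Measuring the Cost of Degeneracy

From now on $u$ and $v$ are independent, nonzero and distributed symmetrically under rotations. The numbers $s_x$ depend only on the directions of $u$ and $v$, so we may choose the radial distributions as we please.

By (1.2) the classes $D(p,\cdot,\beta)$ of [8] with $\beta\le n-2$ do not occur. Only the entering vector can be ambiguous. We grade the remaining cases by the position of the boundary polytope relative to the origin.

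**Definition 1:** *For a vertex $x$ let $p(x):=|I(x)|$ and*
$$\kappa(x):=\|x\|\cdot\max_{i\in I(x)}\|a_i\|\ \ge 1.$$

So $\kappa(x)$ is the largest norm in the boundary polytope, divided by the distance of its hyperplane from the origin. If $X$ lies between the balls of radii $r_1\le r_2$ about the origin, then $\kappa(x)\le r_2/r_1$. A bound on $\kappa(x)$ does not keep the bases in $I(x)$ away from singularity.

**Definition 2:** *The **average stalling** at $x$ is $E(s_x\mid x\text{ is visited})$.*

We compare three ways of perturbing.

(i) In the **random perturbation** the $h_i$ have density $\frac12e^{-|t|}$ and are independent of each other and of $u,v$. Such an $h$ is generic with probability one.

(ii) In the **lexicographic perturbation** restriction $i$ gets the right side $1+\epsilon^{\pi(i)}$, where $\pi$ numbers the restrictions from $1$ to $m$. Its feasible bases are the admissible bases for $h_i=\epsilon^{\pi(i)-1}$ with small $\epsilon$.

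(iii) An **arbitrary perturbation** is any generic $h$. It may depend on $a_1,\dots,a_m,u$ and $v$, but it does not change during the run.

## 3. Examination of the Random Perturbation Within a Degenerate Boundary Polytope

Fix a vertex $x$ and write $I,p,\kappa$ for $I(x),p(x),\kappa(x)$. After multiplying all $a_i$ by a common factor we have
$$\|a_i\|\le1\ \ (i\in I),\qquad\|x\|=\kappa.$$
We give $u$ and $v$ the density proportional to $e^{-\|w\|}$. Their norms then have mean $n$ and are independent of their directions.

Let $R\subset I$ consist of $n-1$ indices with linearly independent vectors. We call $R$

- **firm**, if some $z$ satisfies $a_i^Tz=h_i$ for $i\in R$ and $a_i^Tz\le h_i-\frac1n$ for $i\in I\setminus R$;
- **deeply met**, if $[u,v]$ contains a point $\sum_{i\in R}\lambda_ia_i$ with all $\lambda_i\ge\frac1{2n}$;
- **good**, if it is firm and deeply met.

**Lemma 3:** *$E(r_x)$ is at most $e^2$ times the expected number of good sets.*

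*Proof.* Fix $R$. Suppose that $R$ is a ridge for $h$, with $z\in Z_x(h)$ tight on $R$. Lower $h_i$ by $1/n$ for all $i\in R$. Since $a_i^Tx=1$ on $I$, the point $z-x/n$ shows that $R$ is firm for the new vector. This translation multiplies the density of $h$ by at least $e^{-1}$. Therefore
$$P(R\text{ is firm})\ge e^{-1}P(R\text{ is a ridge}).$$

Suppose that $R$ is met. Add $\frac1{2n}\sum_{i\in R}a_i$ to both $u$ and $v$. Then $R$ is deeply met. The added vector has norm at most $1/2$, so the joint density of $(u,v)$ is multiplied by at least $e^{-1}$. Therefore
$$P(R\text{ is deeply met})\ge e^{-1}P(R\text{ is met}).$$

The first pair of events depends only on $h$, the second only on $(u,v)$. Multiply the two inequalities and sum over $R$. $\square$

We now count the good sets for fixed $h,u,v$. Put $w(\tau):=(1-\tau)u+\tau v$. Assume that $x$ is visited, and let
$$[\tau_-,\tau_+]:=\{\tau\in[-1,2]\mid w(\tau)\in C_x\},$$
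$$L:=1+2\kappa(\|u\|+\|v\|),\qquad H:=\max_{i\in I}|h_i|.$$
On this interval every representation $w(\tau)=\sum_{i\in I}\lambda_ia_i$ with $\lambda\ge0$ satisfies
$$\sum_{i\in I}\lambda_i=x^Tw(\tau)\le L.\tag{3.1}$$
Let $F(\tau)$ be the minimum of $\sum h_i\lambda_i$ over these representations. Then $|F|\le LH$.

Each good set is deeply met at some parameter in $[0,1]$. Let $R_1,\dots,R_J$ be the good sets whose parameters lie in the right half of $[\tau_-,\tau_+]$, with parameters $\tau_1\le\dots\le\tau_J$. Let $\lambda^j$ be the multipliers and $z_j$ the point which show that $R_j$ is good. Put $g_j:=\tau_+-\tau_j$.

**Lemma 4:** *The $\tau_j$ are distinct, and the relative step lengths $\theta_j:=(g_j-g_{j+1})/g_j\in(0,1]$ satisfy*
$$\sum_{j<J}\frac1{\theta_j}\le M:=8n^2LH.$$

*Proof.* We may assume $J\ge2$. The affine function $\ell_j(\tau):=z_j^Tw(\tau)$ is at most $F(\tau)$ on $[\tau_-,\tau_+]$, because $z_j\in Z_x(h)$. Moreover $\ell_j(\tau_j)=\sum_ih_i\lambda_i^j\ge F(\tau_j)$, so equality holds here. For $l\ne j$ the set $R_l$ has an element outside $R_j$. Hence
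$$\ell_l(\tau_l)-\ell_j(\tau_l)=\sum_{i\in R_l}\lambda^l_i\,(h_i-a_i^Tz_j)\ge\frac1{2n^2}.$$
So $D_j:=\ell_{j+1}-\ell_j$ is at most $-1/(2n^2)$ at $\tau_j$ and at least $1/(2n^2)$ at $\tau_{j+1}$. In particular $\tau_j<\tau_{j+1}$. Linear extrapolation gives
$$D_j(\tau_+)\ge\frac1{2n^2}\Big(1+\frac{2g_{j+1}}{g_j-g_{j+1}}\Big)\ge\frac1{2n^2\theta_j}.$$
The left sides add up to $\ell_J(\tau_+)-\ell_1(\tau_+)$. We have $\ell_J(\tau_+)\le LH$. As $\tau_1$ lies in the right half, $2\tau_1-\tau_+$ belongs to $[\tau_-,\tau_+]$, and
$$\ell_1(\tau_+)=2\ell_1(\tau_1)-\ell_1(2\tau_1-\tau_+)\ge-3LH.$$
Thus $\sum_{j<J} D_j(\tau_+)\le4LH$. $\square$

Lemma 4 limits the number of short steps. Long steps could still accumulate at the exit from $C_x$, where the slope of $F$ is not controlled by $\kappa$. But only $p$ orders of magnitude of $g_j$ can occur.

**Lemma 5:** $\displaystyle\sum_{j<J}\theta_j\le S:=p\,\big(1+\ln(2nL)\big)$.

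*Proof.* We first show that all positive $g_j$ lie in a union of at most $p$ intervals of the form $[t,2nLt]$ with $t>0$. If $\tau_+=2$, then all $g_j$ lie in $[1,2]$, and this is clear.

If $\tau_+<2$, the line leaves the polyhedral cone $C_x$ at $\tau_+$. So there is a vector $y$ with $y^Ta_i\ge0$ for $i\in I$ and $y^Tw(\tau)=\tau_+-\tau$. Then $g_j=\sum_{i\in R_j}\lambda_i^j\,y^Ta_i$. Let $i\in R_j$ maximize $y^Ta_i$. Since $R_j$ is deeply met, (3.1) yields
$$\frac{y^Ta_i}{2n}\le g_j\le L\,y^Ta_i.$$
There are at most $p$ possible values of $y^Ta_i$, as required.

The union has at most $p$ components, whose logarithmic lengths add up to at most $p\ln(2nL)$. A step within a component contributes $\theta_j\le\ln(g_j/g_{j+1})$. A step leaving a component contributes at most $1$, and the decreasing sequence $(g_j)$ leaves each component at most once. $\square$

**Theorem 1:** *There is an absolute constant $C$ with the following property. Let $x$ be any vertex of any problem (0.1), with $p=p(x)$ and $\kappa=\kappa(x)$. For independent rotation-symmetric $u,v$ and the random perturbation,*
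$$E(s_x\mid x\text{ is visited})\le C\min\Big\{n^3\kappa\ln p,\ \sqrt{n^3\kappa\,p\ln p\,\ln(n\kappa)}\Big\}.$$

*Proof.* Lemma 4 gives $J-1\le M$. Together with lemma 5 and the Cauchy–Schwarz inequality it also gives $J-1\le\sqrt{MS}$. The left half of $[\tau_-,\tau_+]$ is treated by interchanging $u$ and $v$. So there are at most $2+2\min\{M,\sqrt{MS}\}$ good sets, and there are none unless $x$ is visited.

The variables $L$, $H$ and the event that $x$ is visited are independent. We have $E(L)=1+4n\kappa\le5n\kappa$. As $H$ is the maximum of $p$ independent standard exponential variables, $E(H)\le1+\ln p$. Using Jensen's inequality for $S$, we obtain
$$E(M)\le40\,n^3\kappa\,(1+\ln p),\qquad E(S)\le p\,\big(1+\ln(10n^2\kappa)\big).$$
By lemmas 2 and 3 and once more by Cauchy–Schwarz,
$$E(s_x\mid x\text{ is visited})\le1+2e^2+2e^2\min\big\{E(M),\sqrt{E(M)E(S)}\big\}.$$
Since $p\ge n\ge2$ and $\kappa\ge1$, the claim follows. $\square$

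One vector $h$ serves all vertices at once. Therefore bounds on the number of shadow vertices become bounds on pivot steps.

**Corollary 1:** *Under the assumptions of theorem 1 let $s:=\sum_xs_x$, let $s_0$ be the number of visited vertices, and let $\kappa:=\max_x\kappa(x)$. Then*
$$E(s)\le C\min\Big\{n^3\kappa\ln m,\ \sqrt{n^3\kappa\,m\ln m\,\ln(n\kappa)}\Big\}\cdot E(s_0).$$

*Proof.* Multiply the bound of theorem 1 by $P(x\text{ is visited})$ and sum over $x$. $\square$

**Remark:** The projection of a polytope with integer vertices in $[0,k]^n$ onto a uniformly random plane has $O(nk)$ vertices on average [4, Corollary 1.4]. If $X$ is a translate of such a polytope, we get $E(s)=O(n^4k\kappa\ln m)$.

Consider in particular a 0/1-polytope containing $0$ and all unit vectors, such as a matching or stable set polytope. Moving the origin to $\frac1{2n}(1,\dots,1)^T$ gives $\kappa\le2n^{3/2}$. Hence $E(s)=O(n^{11/2}\ln m)$ for every description by $m$ inequalities. This is polynomial in $n$ even for exponentially large descriptions.

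## 4. Construction of Stalling Examples

Both constructions use the same building block. Let $k\ge1$ and $q\ge2$ be integers and $0<\rho\le1/4$. Put
$$t_i:=\frac iq-\frac12\quad(0\le i\le q),\qquad\alpha_j:=\rho^jq^{-2(j-1)},\qquad\eta:=\frac{\alpha_{k+1}}5.$$
The variables are $\zeta_0\in\mathbf R$ and $y=(y_{j,0},y_{j,1})_{j=1,\dots,k}\in\mathbf R^{2k}$. We abbreviate $\zeta_j:=y_{j,0}-y_{j,1}$ for $j\ge1$. Restriction $(j,i)$ reads
$$y_{j,\,i\bmod2}+2\rho\,t_i\,\zeta_{j-1}\le\rho\,\alpha_jt_i^2\qquad(1\le j\le k,\ 0\le i\le q).\tag{4.1}$$
Thus $y_{j,0}$ and $y_{j,1}$ are bounded by alternate tangents of one parabola. Their difference is a zigzag with $q$ branches, which is passed to the next level. For $\sigma\in\{0,\dots,q-1\}^k$ let
$$N_\sigma:=\{(j,\sigma_j),(j,\sigma_j+1)\mid1\le j\le k\}.$$

**Lemma 6:** *For every $\sigma$ the following holds.*

*(a) There is a number $\zeta^\sigma\in[-\rho,\rho]$ with this property. Whenever the right sides of (4.1) are changed by at most $\eta$, there is a feasible point $(\zeta^\sigma,y)$ with $\|y\|_\infty\le\rho$ at which exactly the restrictions in $N_\sigma$ are tight.*

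*(b) The $y$-parts of the restrictions in $N_\sigma$ are linearly independent. Every vector with all entries in $(4\rho,1]$ is a combination of them with positive coefficients.*

*Proof.* (a) First leave the right sides unchanged. Define backwards
$$\xi_{k+1}:=0,\qquad\xi_j:=\frac{t_{\sigma_j}+t_{\sigma_j+1}}2+(-1)^{\sigma_j}\frac{\xi_{j+1}}{2q}.$$
By induction $|\xi_j|\le1/2$, and $\xi_j$ is within $1/(4q)$ of the midpoint of $[t_{\sigma_j},t_{\sigma_j+1}]$. Put $\zeta^\sigma:=\alpha_1\xi_1$ and
$$y_{j,\,i\bmod2}:=\rho\alpha_j\big((\xi_j-t_i)^2-\xi_j^2\big)\qquad\text{for }i\in\{\sigma_j,\sigma_j+1\}.$$
Subtraction gives $\zeta_j=\rho\alpha_j\xi_{j+1}/q^2=\alpha_{j+1}\xi_{j+1}$. Hence $\zeta_{j-1}=\alpha_j\xi_j$ on every level, and restriction $(j,i)$ becomes
$$y_{j,\,i\bmod 2}\le\rho\alpha_j\big((\xi_j-t_i)^2-\xi_j^2\big).$$
So the restrictions in $N_\sigma$ are tight. The two nodes $t_{\sigma_j},t_{\sigma_j+1}$ are within $3/(4q)$ of $\xi_j$, and all other nodes are at least $5/(4q)$ away. Every other restriction of level $j$ therefore has slack at least
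$$\rho\alpha_j\frac{25-9}{16q^2}=\alpha_{j+1}\ge5\eta.$$
Also $\|y\|_\infty\le\rho^2$.

Now change the right sides, keep $\zeta_0=\zeta^\sigma$, and solve the equations of $N_\sigma$ level by level. If the entries of level $j-1$ move by at most $2\eta$, those of level $j$ move by at most $\eta+4\rho\eta\le2\eta$. So every slack changes by at most $\eta+2\eta+4\rho\eta\le4\eta$, and $\|y\|_\infty\le\rho^2+2\eta\le\rho$.

(b) The $y$-parts form a triangular matrix with unit diagonal. Let $c$ be the given vector, and solve for the coefficients $\mu$ from level $k$ downwards. On level $k$ they equal the entries of $c$. If the two coefficients of level $j+1$ lie in $(0,2]$, then those of level $j$ differ from the entries of $c$ by at most $4\rho$, because $|2\rho t_i|\le\rho$. So they lie in $(0,2]$ as well. $\square$

Our first example shows that theorem 1 fails for the classical anti-cycling method.

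**Theorem 2:** *For every $k\ge1$ there is a problem (0.1) with $n=2k+2$, $m=9k+2$ and bounded $X$ which has a vertex $x$ with $\kappa(x)\le\sqrt n$ and the following property. For independent rotation-symmetric $u,v$, the lexicographic perturbation gives $E(s_x)\ge2^k/10$ whenever a certain restriction comes first. In a uniformly random order it gives $E(s_x)\ge2^k/(10m)$.*

*Proof.* Take $q=8$ and coordinates $(\zeta_0,y,\chi)\in\mathbf R^{2k+2}$. Let $x:=(0,1,\dots,1)^T$, and let $a_0$ be the unit vector of the coordinate $\chi$. Let $a_{j,i}$ be the coefficient vector of the linear form
$$\frac{y_{j,\,i\bmod2}+2\rho t_i\zeta_{j-1}-\rho\alpha_jt_i^2\,\chi}{1-\rho\alpha_jt_i^2}.$$
All these $9k+1$ vectors have scalar product $1$ with $x$. The span of $a_0,a_{1,0},a_{1,2}$ contains the unit vectors of $\zeta_0$ and $\chi$. With lemma 6(b) it follows that the vectors span $\mathbf R^n$, so $x$ is a vertex. As the last restriction vector we take the negative of their sum. It makes $X$ bounded and is not tight at $x$.

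Let $a_0$ come first in the order. Then $h_0=1$, and all other $h_i$ tend to zero with $\epsilon$. The face $\chi=1$ of $Z_x(h)$ is therefore the system (4.1) with slightly changed right sides. By lemma 6, each of the $8^k$ sets $R_\sigma:=N_\sigma\cup\{0\}$ is a ridge at $x$.

As $\rho\to0$, the vectors of $R_\sigma$ tend to the $2k+1$ unit vectors of the hyperplane $\zeta_0=0$, and $\kappa(x)\to\sqrt{n-1}$. Take $u,v$ standard normal. The segment crosses that hyperplane with probability $1/2$, and the crossing point is rotation-symmetric in it. So the segment crosses the open positive orthant of the hyperplane with probability $2^{-2k-2}$.

Such a transversal crossing persists under small changes of the generators. By Fatou's lemma we can fix $\rho$ so small that $\kappa(x)\le\sqrt n$ and every $R_\sigma$ is met with probability at least $4^{-k}/5$. Lemma 2 gives $E(s_x)\ge2^k/10$. In a random order $a_0$ comes first with probability $1/m$. $\square$

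To defeat all perturbations we need a system with a long path for every linear objective. We place copies of (4.1) at the vertices of a simplex whose size is a concave function of a parameter $\tau$. From here on let
$$d:=2k,\qquad m:=(2k+1)k(q+1)+2k+3,$$
and let $C_k$ denote constants which depend only on $k$.

**Lemma 7:** *For every $k$ there is a $\rho\in(0,1/4]$ with the following property. For every $q\ge2$ there is a system $Gz+\tau g\le f$ of $m$ inequalities in $(\tau,z)\in\mathbf R\times\mathbf R^d$, with coefficients bounded by $C_k$, and there are distinct $d$-element sets $N_{r,\sigma}$ of linearly independent rows of $G$, where $0\le r\le d$ and $\sigma\in\{0,\dots,q-1\}^k$, such that:*

*(a) For every nonzero linear form $c$ on $\mathbf R^d$ there is an $r$ such that, for all $\sigma$, $c$ is a combination with positive coefficients of the rows of $G$ in $N_{r,\sigma}$.*

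*(b) For all $r,\sigma$ there is a $\tau\in[-2d,2d]$ such that, whenever $\|\nu\|_\infty\le\eta$, some vector $f-\tau g+\nu-Gz$ is zero on $N_{r,\sigma}$ and positive elsewhere.*

*(c) $f-\tau g+\nu>0$ for $|\tau|\le3d$ and $\|\nu\|_\infty\le\eta$.*

*(d) The inequalities $\pm\tau\le4d$ belong to the system. There is an $\omega\in\mathbf R^m$ with $G^T\omega=0$, all $\omega_i\ge1$ and $\|\omega\|\le C_kq$.*

*Proof.* Let $\varphi_1,\dots,\varphi_d$ be the coordinates of $z$ and $\varphi_0:=-\varphi_1-\dots-\varphi_d$. Put $\psi(\tau):=10d^2-\tau^2$. For $0\le\gamma\le1/(2d)$ and each $r$ let $y^r(\tau,z)\in\mathbf R^d$ have the entries
$$\varphi_l(z)+\gamma\varphi_r(z)-\psi(\tau)-(\tau-r)^2,\qquad l\in\{0,\dots,d\}\setminus\{r\}.$$
These functions are affine in $(\tau,z)$. For fixed $\tau$ the map $z\mapsto y^r$ is bijective, because its linear parts $\tilde\varphi_l:=\varphi_l+\gamma\varphi_r$ satisfy
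$$\varphi_l=\tilde\varphi_l+\frac\gamma{1-\gamma d}\sum_{l'\ne r}\tilde\varphi_{l'}.\tag{4.2}$$
Copy $r$ is the system (4.1) with $y=y^r(\tau,z)$, $\zeta_0=\tau-r$ and $\rho:=\gamma/10$. Let $N_{r,\sigma}$ be the set $N_\sigma$ in this copy. Our system consists of the $d+1$ copies and the inequalities
$$\varphi_l(z)\le11d^2\quad(0\le l\le d),\qquad\pm\tau\le4d.$$

We now choose $\gamma$. The slack of restriction $(j,i)$ in (4.1) is at least $-y_{j,\,i\bmod2}-\rho|\zeta_{j-1}|$, an expression free of $q$. Consider first $\gamma=\rho=0$. At the point with $\tau=r$ and $y^r=0$ we have $\varphi_l(z)\le\psi(r)$ for all $l$. So for $r'\ne r$ all entries of $y^{r'}$ are at most $-(r-r')^2\le-1$. At the points with $z=0$ and $|\tau|\le3d$, all entries of all $y^{r}$ are at most $-d^2$. In both cases the additional inequalities have slack at least $1$.

By continuity we can fix $\gamma>0$, depending only on $k$, such that:

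- if $|\tau-r|\le\rho$ and $\|y^r\|_\infty\le\rho$, all inequalities outside copy $r$ have slack at least $1/2$;
- if $z=0$ and $|\tau|\le3d$, all inequalities have slack at least $1/2$.

Since $\eta<1/2$, this proves (c). Together with lemma 6(a) it proves (b), with $\tau=r+\zeta^\sigma$.

For (a) write $c=\sum_{l=0}^dc_l\varphi_l$. As the $\varphi_l$ add up to zero, we may assume $\min_lc_l=c_r=0$. After scaling, $\sum c_l=1/2$. By (4.2) the coefficients of $c$ with respect to the $\tilde\varphi_l$ are $c_l+\gamma/(2-2\gamma d)$. They lie in $[\gamma/2,1]\subset(4\rho,1]$, and lemma 6(b) applies.

For (d) write the negative sum of all rows of $G$ as a nonnegative combination of $\varphi_0,\dots,\varphi_d$ with one coefficient zero. The coefficients are at most $C_kq$. Add them to the corresponding entries of $(1,\dots,1)^T$. $\square$

We now dualize. The slack vectors of lemma 7 become the multipliers in one boundary polytope, and the linear forms $c$ become its perturbations.

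**Theorem 3:** *There is an absolute constant $c_0>0$ with the following property. For all $k\ge1$, $q\ge2$ there are vectors $a_1,\dots,a_m\in\mathbf R^n$, where $m=(2k+1)k(q+1)+2k+3$ and $n=m-2k$, a neighbourhood $U$ of $(a_1,\dots,a_m)$, and a set $\Omega$ of pairs $(u,v)$, such that:*

*(i) $X$ has a single vertex $x$. All restrictions are tight at $x$, and $\kappa(x)\le C_kq^{2k+2}$.*

*(ii) $\Omega$ has probability at least $c_0$ for independent rotation-symmetric $u,v$. For $(u,v)\in\Omega$ the segment $[u,v]$ lies in the interior of $C_x$.*

*(iii) Let $(u,v)\in\Omega$, $(\tilde a_1,\dots,\tilde a_m)\in U$ and $b\in\mathbf R^m$. Suppose that the $m$ equations $\tilde a_i^Ty=b_i$ have no common solution. Then $\{y\mid\tilde a_i^Ty\le b_i,\ i=1,\dots,m\}$ has at least $q^k$ vertices each of which is the unique optimum for some objective in $[u,v]$.*

*Proof.* <u>Step 1: The vectors.</u> Take the system of lemma 7. Let $V:=\ker G^T\subset\mathbf R^m$, a space of dimension $n$. Let $\Pi$ be the orthogonal projection onto $V$, so that $\Pi G=0$. Define a linear map $T:\mathbf R^n\to V$ by
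$$Te_1:=\Pi f,\qquad Te_2:=-d\,\Pi g,$$
and on $span(e_3,\dots,e_n)$ as $\eta/(2\sqrt n)$ times an isometry onto the orthogonal complement of these two vectors in $V$.

The rows of $G$ belonging to $\pm\tau\le4d$ vanish, so $\Pi$ preserves these two coordinates. There $T(w_1e_1+w_2e_2)$ has the entries $4dw_1\mp dw_2$. Its norm is therefore at least $(w_1^2+w_2^2)^{1/2}$. It follows that $T$ is well defined and bijective, with
$$\|T^{-1}\|\le2\sqrt n/\eta\le C_kq^{2k+1/2},\qquad\|T\|\le C_kq^{1/2}.$$

With the unit vectors $e_i$ of $\mathbf R^m$ put
$$a_i:=\omega_i^{-1}\,T^{-1}\Pi e_i,\qquad x:=T^T\omega.$$
The $a_i$ span $\mathbf R^n$, and $a_i^Tx=\omega_i^{-1}\omega^T\Pi e_i=1$. So $X$ is a pointed cone with apex $x$. Furthermore
$$\kappa(x)\le\|T\|\,\|\omega\|\,\|T^{-1}\|\le C_kq^{2k+2}.$$
This proves (i).

Let $\Delta_{r,\sigma}$ be the complement of $N_{r,\sigma}$. It is a basis. Indeed, a linear dependence among its vectors would give a nonzero vector $Gz$ vanishing on $N_{r,\sigma}$, although these $d$ rows are independent.

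<u>Step 2: All $\Delta_{r,\sigma}$ are met.</u> Let $\Omega_0$ be the compact set of pairs with
$$u_1,v_1\in[1,2],\qquad \frac{u_2}{u_1}\in[-3,-2],\qquad \frac{v_2}{v_1}\in[2,3],$$
$$\|(u_3,\dots,u_n)\|\le2\sqrt n,\qquad\|(v_3,\dots,v_n)\|\le2\sqrt n.$$
For standard normal $u,v$, each condition in the second line has probability at least $3/4$. So $\Omega_0$ has probability at least an absolute constant $c_0>0$. Let $\Omega$ arise from $\Omega_0$ by scaling $u$ and $v$ with arbitrary positive factors. It suffices to treat $(u,v)\in\Omega_0$.

Every $w\in[u,v]$ has $w_1\ge1$ and
$$Tw=w_1\,\Pi(f-\tau g+\nu),\qquad\text{where }\tau=d\,w_2/w_1\text{ and }\|\nu\|\le\eta.$$
Along the segment $\tau$ covers $[-2d,2d]$ and stays in $[-3d,3d]$. For every $z$ we obtain
$$w=w_1\sum_{i=1}^m\omega_i\,(f-\tau g+\nu-Gz)_i\;a_i.$$
Taking $z=0$, lemma 7(c) proves (ii). By lemma 7(b) the segment intersects the interior of $CC(\Delta_{r,\sigma})$ for all $r$ and $\sigma$.

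<u>Step 3: For every right side, one whole family is feasible.</u> By the definition of the $a_i$, the equations $a_i^Ty=b_i$ have a common solution iff $(\omega_ib_i)_i\in V$. Suppose they have none. Then
$$c:=\sum_i\omega_ib_iG_i\ne0,$$
where the $G_i$ are the rows of $G$. Choose $r$ by lemma 7(a). For each $\sigma$ we have $c=\sum_i\mu_iG_i$, with $\mu$ positive on $N_{r,\sigma}$ and zero elsewhere. So $(\omega_ib_i-\mu_i)_i\in V$, and there is a $y$ with
$$a_i^Ty=b_i-\mu_i/\omega_i\qquad(i=1,\dots,m).$$
This $y$ is a vertex whose tight set is exactly $\Delta_{r,\sigma}$. By step 2 it is the unique optimum for an objective in $[u,v]$. The $q^k$ choices of $\sigma$ give different vertices. This is (iii) for the unchanged vectors $a_i$.

<u>Step 4: Nearby vectors.</u> Let $A$ and $\tilde A$ be the matrices with rows $a_i^T$ and $\tilde a_i^T$. That $\Delta_{r,\sigma}$ is a basis whose open cone intersects $[u,v]$ is an open condition on $(\tilde A,u,v)$. Since $\Omega_0$ is compact, it holds on all of $\Omega_0$ when $\tilde A$ is close to $A$.

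Fix a complement $W$ of the column space of $A$ in $\mathbf R^m$. It is also a complement for every nearby $\tilde A$. The slacks at a basis are linear in $b$ and continuous in $\tilde A$, and they vanish when $b$ lies in the column space of $\tilde A$. So we need only consider unit vectors $b\in W$. By step 3, the continuous function
$$\max_r\ \min_\sigma\ \min_{i\in N_{r,\sigma}}\big(\text{slack of restriction $i$ at }\Delta_{r,\sigma}\big)$$
is positive on this compact sphere for $\tilde A=A$. It remains positive there for nearby $\tilde A$. This proves (iii). $\square$

**Corollary 2:** *Let $u,v$ be independent and rotation-symmetric, and allow an arbitrary perturbation in the sense of part 2.*

*(a) For infinitely many $m$ there is a problem with one vertex at which the average stalling is at least $c_0\,2^{\sqrt{m/14}}$, however the perturbation is chosen.*

*(b) For every $k$ there are such problems, with arbitrarily large $m$, on which the average stalling is at least*
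$$c_0\max\big\{m^{k/2},\ \sqrt{\kappa(x)}\,/\,m^{3/2}\big\}.$$

*(c) No choice of perturbations gives a bound $\mathrm{poly}(p(x))\,\kappa(x)^\delta$ with $0\le\delta<1/2$ on the average stalling at all vertices of all problems.*

*Proof.* For generic $h$ the right side $b_i=1+\epsilon h_i$ satisfies the assumption of theorem 3(iii), because $m>n$. So $s_x\ge q^k$ on $\Omega$, and the average stalling is at least $c_0q^k$.

For (a) take $q=2$, so that $m=6k^2+5k+3\le14k^2$.

For (b) take $q$ so large that $m\le q^2$ and $\kappa(x)\le q^{2k+3}$. Then $q^k\ge m^{k/2}$ and $\kappa(x)\le q^{2k}m^3$.

For (c) suppose that there is such a bound with a polynomial of degree $D$. Letting $q\to\infty$ for fixed $k$ yields $k\le D+\delta(2k+2)$. This fails for large $k$. $\square$

**Remark:** The examples do not rely on special dependencies within the boundary polytope. We may move the $a_i$ slightly inside $U$ and inside their common hyperplane, until any $n$ of them are linearly independent. All statements of theorem 3 persist. So the lower bounds hold already in $D(m,i,n-1)$, the mildest degeneracy class of [8] for $m$ spanning vectors.

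## Conclusion:

For rotation-symmetric start vectors and objectives, the worst possible average stalling under the best perturbation is $\sqrt\kappa$, up to factors polynomial in $m$ and $\ln\kappa$, in the sense of theorem 1 and corollary 2. The random perturbation attains this order with one additional row in the tableau. It therefore carries polynomial bounds on shadow vertices over to degenerate problems whenever $\kappa$ is polynomially bounded. The lexicographic perturbation can stall exponentially even then. Without a condition on the problem, every perturbation can stall for superpolynomially many steps, so the proposal of [8] cannot succeed in full generality.

We have not treated phase I, and the polynomial factors in our upper and lower bounds do not match. The lower bounds concern one perturbation used for the whole run. Whether a rule which changes its perturbation along the way can beat the square root remains open.
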